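# Truncated Stochastic Gradient Descent: A Walsh Diffusion Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Gong, Li and Sun (2018) proved that rescaled stochastic gradient descent (SGD) for least squares converges in fixed dimension to an Ornstein–Uhlenbeck process. They carried this limit over to sparse regression by treating the support of truncated SGD as frozen. We prove the diffusion limit of the truncated iteration itself, for every truncation level $k$ and for correlated designs. When $k$ exceeds the true sparsity, the support keeps changing, and the limit is a non-Gaussian diffusion on a union of coordinate subspaces. We then let the dimension $p$ grow as the stepsize $\eta$ vanishes and find an explicit limit. For Gaussian data with bounded spectrum, it holds if and only if $\eta\log p\,\log(1/\eta)\to0$. As a consequence, the normalized squared error of the last iterate is asymptotically $\chi^2_k$.

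## 1 Introduction

We study streaming estimation in the linear model
$$y=x^{\mathrm T}\theta_*+\varepsilon,\tag{1.1}$$
where $x\in\mathbb R^p$ has second moment matrix $\Sigma$ and the independent noise $\varepsilon$ has variance $\sigma^2$. The support $S$ of $\theta_*$ has size $s$. Independent copies $(x_n,y_n)$ arrive one at a time.

**Stochastic Gradient Descent** For iterates $\theta^{(n)}$ with stepsize $\eta$, put
$$Z^\eta(t)=\eta^{-1/2}\big(\theta^{(\lfloor t/\eta\rfloor)}-\theta_*\big).$$
The main theorem of Fan et al. (2018, Theorem 2.4(ii)) concerns plain SGD with $p$ fixed. It shows that $Z^\eta$ converges weakly to the Ornstein–Uhlenbeck (O-U) process
$$dZ=-\Sigma Z\,dt+dW,\tag{1.2}$$
where $W$ is a Brownian motion with covariance $\sigma^2\Sigma$.

**Stochastic Gradient Descent with Truncation** For sparse problems the same authors propose
$$\theta^{(n)}=\mathrm{Truncate}\Big(\theta^{(n-1)}+\eta\,(y_n-x_n^{\mathrm T}\theta^{(n-1)})\,x_n,\ k\Big),\tag{1.3}$$
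which retains the $k$ coordinates of largest modulus, with ties broken by index. The level $k\ge s$ comes from a burn-in estimator and may exceed $s$. They analyze (1.3) by restricting (1.2) to the initial support. However, the $r=k-s$ spurious coordinates fluctuate around zero, and each can be displaced when it comes close to zero. These exchanges survive in the limit.

**Contributions** We extend the diffusion theorem in the truncation level and in the dimension, and draw the statistical consequences.

(i) Theorem 2.5 gives the limit of (1.3) for all $s\le k\le p$. The case $k=p$ is (1.2). For $s<k<p$ the limit is a new process, whose existence and uniqueness are part of the theorem. It differs from the frozen-support equation (4.3) of Fan et al. (2018).

(ii) Theorem 3.2 gives an explicit limit when $p\to\infty$, and allows $p$ to be nearly exponential in $1/\eta$. For Gaussian designs with bounded spectrum, the growth condition is necessary and sufficient (Proposition 3.3).

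(iii) At the stepsize $\eta=\log N/(\alpha N)$ of Fan et al. (2018), where $\alpha$ is an eigenvalue bound, the discrete iterates from a warm start satisfy
$$\frac{2\alpha N}{\sigma^2\log N}\,\|\theta^{(N)}-\theta_*\|^2\Rightarrow\chi^2_k .$$

**More literature** For untruncated SGD the O-U approximation has been refined considerably. Wang et al. (2025) give functional error bounds, Keslin & Wu (2026) give a strong approximation of the trajectory, and Seo (2026) gives a sharp stationary approximation. Growing dimension is treated by Collins-Woodfin & Paquette (2023) and Agrawalla et al. (2025). For projected iterations, see Kushner & Yin (2003) and Liang et al. (2023). These results do not cover the discontinuous projection in (1.3).

Stochastic and online hard thresholding are studied by Nguyen et al. (2014), Shen et al. (2026) and Yang & Sun (2026). These works prove error bounds, and the last two use accumulated statistics to choose the support. We know of no earlier proof of a scaling limit for (1.3) with $s<k<p$.

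Our limit builds on the Brownian motion of Walsh (1978) and its martingale description by Barlow et al. (1989). The closest invariance principles are those of Pavlyukevich & Pilipenko (2023), for one lattice walk on a star, and Nye (2015), for cubical complexes. Here several correlated non-lattice walks compete for the same axes, and they may vanish together.

We use the occupation-measure method of Kurtz (1992). We also use the idea of proving uniqueness at a corner by scaling and an ergodic theorem for a killed chain, which comes from Bass & Pardoux (1987) and Kwon & Williams (1991). The ergodic theorem we apply is due to Champagnat & Villemonais (2017).

§2 treats fixed dimension, §3 growing dimension, and §4 the estimation error. §5 concludes. The proofs are in the Appendix.

## 2 Continuum Framework and Support Exchange

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $\mathcal F_n$ for the history after $n$ steps. Processes converge weakly for the topology of locally uniform convergence, as $\eta\to0$.

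**Assumption 2.1.** The set $S$ and the level $k\ge s$ are fixed, and the following hold.

(i) (Noise) $\varepsilon$ is independent of $x$. It has a fixed law with mean zero, variance $\sigma^2>0$ and a finite fourth moment.

(ii) (Normalized predictors) $\Sigma$ has unit diagonal, and $\max_j\mathbb E x_j^4$ is bounded.

(iii) (Signal strength) $\theta_{\min}=\min_{j\in S}|\theta_{*,j}|$ satisfies $\theta_{\min}/\sqrt\eta\to\infty$.

(iv) (Initialization) $\theta^{(0)}$ is independent of the stream and has at most $r=k-s$ nonzero coordinates outside $S$.

In this section $p$ and the law of $x$ are fixed. If $k=p$, nothing is truncated, so we set $S=\{1,\dots,p\}$ and $r=0$, and drop (iii). The next assumption is used only when $s<k<p$.

**Assumption 2.2.** The vector $x$ has a density, which is bounded away from zero near the origin.

We first describe a single exchange. For $J\subset S^c$ with $p-k+1$ elements, let $\mathbb S_J$ be the union of the coordinate axes indexed by $J$. Let $\mathcal E_J=\{\pm e_j:j\in J\}$ be its directions. With $H=\mathrm{Truncate}(\cdot,1)$, the *exchange chain* on $\mathbb S_J$ has kernel
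$$P_Jf(v)=\mathbb E f\big(H(v+\varepsilon x_J)\big).$$
For $e\in\mathcal E_J$, put $\varphi_e(v)=(e^{\mathrm T}v)_+$ and $g_e=P_J\varphi_e-\varphi_e$.

**Lemma 2.3.** Under Assumptions 2.1 and 2.2, $P_J$ has a nonzero $\sigma$-finite invariant measure $\pi_J$, unique up to a factor. Each $g_e$ is $\pi_J$-integrable, and $\pi_J(g_e)>0$.

We may therefore define the *exchange weights*
$$q_J(e)=\frac{\pi_J(g_e)}{\sum_{e'\in\mathcal E_J}\pi_J(g_{e'})}.\tag{2.1}$$
They are uniform if the law of $x_J$ is invariant under permutations and sign changes.

We store each spurious coordinate in a *slot*, which is a vector with at most one nonzero entry.

**Definition 2.4.** A *Walsh O-U process* is a continuous adapted process $Z=Z_S+U_1+\dots+U_r$ on a filtered space carrying the Brownian motion $W$. The slots $U_a$ are continuous and adapted, and the nonzero slots lie on distinct axes outside $S$. Put
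$$D(t)=W(t)-\int_0^t\Sigma Z\,dt',\qquad R_a=|U_a|,\qquad u_a=U_a/R_a,$$
with $u_a=0$ when $R_a=0$. We require $dZ_S=dD_S$ and, for each $a$, the following.

(a) The set $\{t:R_a(t)=0\}$ is Lebesgue null, and
$$dR_a=u_a^{\mathrm T}dD+dL_a,$$
where $L_a$ is nondecreasing and grows only when $R_a=0$.

(b) Suppose the other slots are nonzero on a time interval and leave the axes $J\subset S^c$ free. Then on that interval
$$d\varphi_e(U_a)=1\{u_a=e\}\,e^{\mathrm T}dD+q_J(e)\,dL_a,\qquad e\in\mathcal E_J .$$

Thus $Z$ follows the O-U equation of its current support until a slot reaches zero. That slot then leaves zero along the free directions, with weights $q_J$. No further rule is imposed where several slots vanish together.

### 2.1 Weak Convergence Theory and Support Dynamics

**Theorem 2.5.** Let $s\le k\le p$. Suppose that Assumption 2.1 holds, together with Assumption 2.2 if $s<k<p$. Let $Z^\eta(0)\Rightarrow Z(0)$. Then:

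(i) A Walsh O-U process $Z$ with this initial law exists and is unique in law.

(ii) The rescaled iterates of (1.3) satisfy $Z^\eta\Rightarrow Z$.

For $k=p$ this is Theorem 2.4(ii) of Fan et al. (2018). Fourth moments of $x$ are already implicit in their Lemma 2.3.

**Corollary 2.6.** Let $s<k<p$ in Theorem 2.5.

(i) For $t>0$, every $r$-subset of $S^c$ is the support of $Z_{S^c}(t)$ with positive probability. In particular, $Z(t)$ is not Gaussian.

(ii) If $\eta N\to\infty$, the probability that one set of size $k$ supports all of $\theta^{(0)},\dots,\theta^{(N)}$ tends to zero.

**Remark.** Lemma 4.5 of Fan et al. (2018) asserts that the support stays frozen with high probability, and their Proposition 4.6 uses this with $\eta N\asymp\log N$. By Corollary 2.6, this fails for starts at distance $O(\sqrt\eta)$ whenever $s<k<p$. We recover their rate by another argument in §4.

## 3 Reaching Exponential Dimension via Decorrelation

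Now let $p$ and the law of $x$ depend on $\eta$. No density is required.

**Assumption 3.1.** As $\eta\to0$, the following hold.

(i) (Small steps) $\sqrt\eta\,\max_{n\le1/\eta}(1+|\varepsilon_n|)\,|x_n|\to0$ in probability.

(ii) (No dominant predictor) $\omega=\max_j\mathbb P\big(\#\{i:|x_i|>|x_j|\}\le2k\big)\to0$.

(iii) (Bounded rows) $\max_i\sum_j\Sigma_{ij}^2$ is bounded.

When there are many candidates, a newly selected predictor is nearly uncorrelated with the active ones. To describe the result, let $\Gamma$ be a positive definite $k\times k$ correlation matrix. Index it by $S$ and by $r$ further indices $a$. Define a process $X$ in $\mathbb R^k$ by
$$dX=-\Gamma(t)X\,dt+\sigma\,\Gamma(t)^{1/2}dB,\qquad\tau_a=\inf\{t:X_a(t)=0\}.\tag{3.1}$$
Here $B$ is a standard Brownian motion. The matrix $\Gamma(t)$ is $\Gamma$ with the off-diagonal entries of row and column $a$ set to zero whenever $\tau_a\le t$. The equation is linear between successive times $\tau_a$, so it has a unique solution.

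Let $\rho(z)$ list the $r$ largest moduli of $z$ outside $S$, in decreasing order.

**Theorem 3.2.** Suppose that Assumptions 2.1 and 3.1 hold. Let $\theta^{(0)}$ be supported on a deterministic set $A\supset S$ of size $k$, which may depend on $\eta$. Suppose that $\Sigma_{AA}\to\Gamma$ and $Z^\eta_A(0)\Rightarrow X(0)$, where the $r$ coordinates $X_a(0)$ are almost surely nonzero. Then
$$\big(Z^\eta_S,\ \rho(Z^\eta)\big)\Rightarrow\big(X_S,\ \rho(X)\big).\tag{3.2}$$

After time $\max_a\tau_a$, the signal block follows the O-U equation of an oracle who knows $S$.

**Proposition 3.3.** Let $k>s$, $p\to\infty$ and $x\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|_{\rm op}$ bounded. Suppose that Assumption 2.1 and the initial conditions of Theorem 3.2 hold. Then (3.2) holds if and only if
$$\eta^{-1}\,\mathbb P\big(\eta\,\varepsilon^2\log p>\delta\big)\to0\quad\text{for every }\delta>0.\tag{3.3}$$

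For bounded noise, (3.3) reads $\eta\log p\to0$. For Gaussian noise it reads $\eta\log p\,\log(1/\eta)\to0$.

## 4 Sparse Online Regression

The stepsize $\eta\asymp\log N/N$ corresponds to a diverging time horizon. A Lyapunov bound lets us apply Theorem 3.2 to the end of the run.

**Proposition 4.1.** Let a constant $\alpha>0$ bound from below the eigenvalues of all $k\times k$ principal submatrices of $\Sigma$. Take $\eta=\log N/(\alpha N)$. Suppose that Assumptions 2.1 and 3.1 hold, with the maximum in 3.1(i) taken over $n\le N$. If
$$\|\theta^{(0)}-\theta_*\|=o_{\mathbb P}\big(\theta_{\min}\wedge N^{-1/4}\big),\qquad\theta_{\min}\sqrt N/\log N\to\infty,$$
then
$$\frac{2\alpha N}{\sigma^2\log N}\,\|\theta^{(N)}-\theta_*\|^2\Rightarrow\chi^2_k .$$

This identifies the constant and the distribution behind the rate in Proposition 4.6 of Fan et al. (2018), under a different warm-start condition. For Gaussian data with bounded spectrum, it allows $\log p=o(N/\log^2N)$. The spurious variables are selected again and again from $p-s$ candidates, yet no factor $\log p$ appears.

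For the trajectory average $\bar\theta^{(N)}=N^{-1}\sum_{n=1}^N\theta^{(n)}$ of Polyak & Juditsky (1992), the exchanges are helpful.

**Corollary 4.2.** Under the conditions of Theorem 3.2, there is $T_\eta\to\infty$ such that
$$\sqrt N\,(\bar\theta^{(N)}-\theta_*)_S\Rightarrow\mathcal N\big(0,\sigma^2(\Gamma_{SS})^{-1}\big)$$
whenever $\eta N\to\infty$ and $\eta N\le T_\eta$.

This is the covariance of oracle least squares. A frozen support would give $\sigma^2(\Gamma^{-1})_{SS}\succeq\sigma^2(\Gamma_{SS})^{-1}$.

## 5 Conclusion

Truncated SGD has a diffusion limit at every truncation level $k\ge s$. In fixed dimension the limit moves between supports, with weights determined by the exchange chain. In high dimension the exchanges decouple the spurious coordinates from the signal. The resulting limit is valid up to a sharp, nearly exponential dimension, and it determines the law of the estimation error.

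## A Slots and Preliminary Bounds

Fix $T,M<\infty$. In this section constants may depend on $T$, $M$, $k$ and the moment bounds, but not on $p$ or $\eta$. We assume that
$$\Delta_\eta=\sqrt\eta\max_{n\le T/\eta}(1+|\varepsilon_n|)\,|x_n|\to0\quad\text{in probability.}$$
This follows from Assumption 3.1(i), and is automatic for fixed $p$.

**An auxiliary chain.** Let $b$ be the radial projection onto the Euclidean ball of radius $M$. Let $\Pi$ retain the coordinates in $S$ and the $r$ largest in modulus outside $S$. Starting from $Z_0=Z^\eta(0)$, set
$$Z_n=\Pi(Z_{n-1}+\sqrt\eta\,\zeta_n),\qquad\zeta_n=(\varepsilon_n-c_n)x_n,\tag{A.1}$$
where $c_n$ is $w_n=\sqrt\eta\,x_n^{\mathrm T}b(Z_{n-1})$ clipped to $[-1,1]$.

Write $\mathbb E_{n-1}$ for expectation given $\mathcal F_{n-1}$. Since $Z_{n-1}$ is $k$-sparse, $\mathbb E_{n-1}w_n^4\le C\eta^2$. Also $|c_n-w_n|\le w_n^2$. Hence
$$\begin{gathered}\mathbb E_{n-1}\zeta_{n,j}=-\sqrt\eta\,(\Sigma b(Z_{n-1}))_j+O(\eta),\\ \mathbb E_{n-1}\zeta_{n,i}\zeta_{n,j}=\sigma^2\Sigma_{ij}+O(\eta),\qquad\mathbb E_{n-1}\zeta_{n,j}^2\ge\sigma^2,\qquad\mathbb E_{n-1}\zeta_{n,j}^4\le C.\end{gathered}\tag{A.2}$$

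**Slots.** Write the part of $Z_n$ outside $S$ as $\sum_aU_a(n)$, with $U_a=R_au_a$. Here $R_a\ge0$, $u_a=\pm e_{j_a}$, and the labels $j_a$ are distinct. A coordinate that is nonzero after the step keeps its slot if it had one. Newcomers take slots whose coordinates are now zero. Any remaining slot keeps its direction. Define $L_a$ by
$$R_a(n)=R_a(0)+\beta_a(n)+L_a(n),\qquad\beta_a(n)=\sqrt\eta\sum_{l\le n}u_a(l-1)^{\mathrm T}\zeta_l .$$

A newcomer is at least as large as the coordinate it replaces. Therefore $L_a$ is nondecreasing, and it increases only at a *switch*, that is, a step at which $u_a$ changes. At a switch from label $i$ to label $j$, with $i=j$ for a sign change,
$$0<R_a(n)\le\sqrt\eta\,|\zeta_{n,j}|,\qquad R_a(n-1)\le\sqrt\eta\,(|\zeta_{n,i}|+|\zeta_{n,j}|).\tag{A.3}$$

**Lemma A.1.** Suppose that $\|Z_0\|$ is tight, and use the time scale $t=n\eta\le T$.

(i) The processes $Z_S$, $R_a$, $\beta_a$, $L_a$ are tight with continuous limits. In every limit, $R_a$ is the Skorokhod reflection of $R_a(0)+\beta_a$. For fixed $p$, the $U_a$ are also tight with continuous limits.

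(ii) For every nonincreasing $\gamma\ge0$,
$$\sqrt\eta\sum_{n<T/\eta}\mathbb E\,\gamma\big(R_a(n)/\sqrt\eta\big)\le C\Big(\gamma(0)+\int_0^\infty\gamma\Big).\tag{A.4}$$

(iii) The probability that (A.1) leaves the ball of radius $M$, or differs from the rescaled iterates of (1.3), tends to zero as $\eta\to0$ and then $M\to\infty$.

*Proof.* (i) Tightness of $Z_S$ and $\beta_a$ follows from (A.2) and Burkholder's inequality. Using $R_a\ge0$, and (A.3) at the last increase of $L_a$, we get
$$0\le L_a(n)-\max_{l\le n}\big(-R_a(0)-\beta_a(l)\big)_+\le\Delta_\eta .\tag{A.5}$$
This proves the claims about $R_a$ and $L_a$. The direction changes only when $R_a\le\Delta_\eta$. So on any interval the oscillation of $U_a$ is at most twice that of $R_a$, plus $2\Delta_\eta$.

(ii) Let $\sqrt\eta\le y\le1$. Take $F\in C^1$ that vanishes on $(-\infty,-y]$ and has $F''=1_{(-y,2y)}-3y1_{(3,4)}$. Then $0\le F\le15y$ and $0\le F'\le3y$. With $R=R_a(n-1)$ and $d=\beta_a(n)-\beta_a(n-1)$,
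$$F(R_a(n))\ge F(R+d)\ge F(R)+F'(R)d+\tfrac12(d^2\wedge y^2)1\{R\le y\}-\tfrac32yd^2 .$$
By (A.2) and the Paley–Zygmund inequality, $\mathbb E_{n-1}(d^2\wedge y^2)\ge c\eta$. Summing expectations gives $\eta\sum_n\mathbb P(R_a(n)\le y)\le Cy$. This bound is trivial for $y>1$. Integrating over the level sets of $\gamma$ gives (A.4).

(iii) Let $\mathcal M$ be the largest modulus attained by the martingale parts of $Z_S$ and the $\beta_a$. By (A.2), (A.5) and $|\Sigma_{ij}|\le1$,
$$\|Z_n\|\le C_k\Big(\|Z_0\|+\mathcal M+\Delta_\eta+\eta\sum_{l<n}\|Z_l\|\Big)+o(1).$$
The constant $C_k$ and the bound on $\limsup_\eta\mathbb E\mathcal M^2$ do not depend on $M$. Gronwall's inequality therefore controls the exit probability.

Clipping occurs before time $T$ with probability $O(\eta)$. Inside the ball, if there is no clipping and $\Delta_\eta\le1$, the two recursions agree provided $\sqrt\eta(M+1)<\theta_{\min}/2$. Indeed, (1.3) then retains all of $S$. □

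## B Deferred Proofs in §2

### B.1 Proof of Lemma 2.3

Drop the index $J$ and put $\xi=\varepsilon x_J$. The law of $\xi$ dominates a multiple of Lebesgue measure on some cube $[-\ell,\ell]^J$. If $2|\xi|<|v|$, the chain takes an ordinary random walk step along the ray of $v$. Hence
$$|g_e(v)|\le C\,\mathbb E\big[|\xi|;\,2|\xi|\ge|v|\big]\le C(1+|v|)^{-3}.$$

*Recurrence.* Let $\nu$ be the image under $H$ of the uniform law on $[-\ell/2,\ell/2]^J$. Then $P(v,\cdot)\ge c\nu$ for $|v|\le\ell/2$. From any bounded set, this region is reached by a bounded number of inward steps with probability bounded below. So the chain is irreducible and bounded sets are small. For $f(v)=|v|^{1/2}$, Taylor's formula gives
$$Pf-f=-\tfrac18\sigma^2|v|^{-3/2}+O(|v|^{-5/2}),$$
which is negative for large $|v|$.

The chain is therefore Harris recurrent. It has a unique invariant measure up to a factor, and this measure is finite on bounded sets (Meyn & Tweedie, 2009, Theorem 9.1.8 and Chapter 10). We may take $\pi=\mathbb E_\nu\sum_{i<\tau}\delta_{v_i}$, where $\tau$ is the first regeneration time, so that $v_\tau\sim\nu$.

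Define $\pi_n$ in the same way with $\tau\wedge n$ in place of $\tau$. For $f$ of linear growth,
$$\pi_n(Pf-f)=\mathbb E_\nu f(v_{\tau\wedge n})-\nu(f).\tag{B.1}$$
In particular, $\pi(Pf-f)=0$ if $f$ is bounded and $Pf-f$ is integrable.

*Integrability.* Let $f_y=(|v|-y)_+$ for $y\ge0$. If $u$ is the direction of $v$, chosen arbitrarily when $v=0$, then $|H(v+\xi)|\ge|v|+u^{\mathrm T}\xi$. By convexity,
$$Pf_y-f_y\ge c\,1\{||v|-y|\le\ell/2\}.$$
Put $m_n=\sup_y\pi_n(||v|-y|\le\ell/2)$, which is at most $n$. Apply (B.1) to $f_y$ and to $f_0=\sum_e\varphi_e\ge f_y$. For $K\ge1$ this gives
$$c\,m_n\le\nu(f_0)+\pi_n\Big(\sum_eg_e\Big)\le C+C\pi(|v|\le K)+Cm_nK^{-2}.$$
Taking $K$ large shows that $\sup_nm_n<\infty$. Thus $(1+|v|)^{-2}$ is $\pi$-integrable, and so is $g_e$.

*Positivity.* Let $\varphi_{e,y}=(e^{\mathrm T}v-y)_+$ and $I_y=\{we:y\le w\le y+\ell/2\}$. The difference $\varphi_e-\varphi_{e,y}$ is bounded, so
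$$\pi(g_e)=\pi(P\varphi_{e,y}-\varphi_{e,y}).$$
The integrand is nonnegative wherever $\varphi_{e,y}=0$. At $v=we$ with $w\ge y$, convexity contributes at least $c1_{I_y}$. Discarding the current coordinate costs at most $\mathbb E[|\xi|;2|\xi|\ge w]\le Cw^{-3}$. Therefore, for $y\ge1$,
$$\pi(g_e)\ge c\,\pi(I_y)-Cy^{-2}\sup_{y'\ge y}\pi(I_{y'}).$$
Each $I_y$ can be reached by small outward steps, so $\pi(I_y)>0$. Take $y_0$ large, and choose $y\ge y_0$ with $\pi(I_y)\ge\frac12\sup_{y'\ge y_0}\pi(I_{y'})$. The right side is then positive. □

### B.2 Identification of the Limit

**Lemma B.1.** For fixed $p$, every subsequential limit of (A.1) satisfies Definition 2.4 with $D=W-\int\Sigma b(Z)\,dt$.

*Proof.* Include $D^\eta(t)=\sqrt\eta\sum_{n\le t/\eta}\zeta_n$ in the convergent subsequence. By (A.2) and Lévy's characterization, its limit $D$ has the stated form in the joint filtration. By (A.4), the limit $R_a$ spends no time at zero.

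Integrals of a function of $u_a$ against $D^\eta$ also converge jointly. To see this, multiply the integrand by $1\wedge(R_a/\delta)$. It becomes a bounded continuous function of $U_a$. Theorem 2.2 of Kurtz & Protter (1991) then applies, because $D^\eta$ has bounded drift and bounded expected quadratic variation. By (A.4), the error is $O(\sqrt\delta)$ in $L^2$ as $\eta\to0$. Together with Lemma A.1(i), this proves (a).

For (b), fix $a$, $J$, and rational $t_0<t_1$ and $\delta>0$. Let $\mathcal I$ be the interval of steps that starts at $\lfloor t_0/\eta\rfloor$ and continues, up to $\lfloor t_1/\eta\rfloor-1$, while the other slots exceed $\delta$ and leave $J$ free. Put $v_n=U_a(n)/\sqrt\eta$. If $\Delta_\eta<\delta/2$, those slots cannot be displaced, so
$$v_{n+1}=H(v_n+\zeta_{n+1,J}),\qquad n\in\mathcal I .$$

Let $\mu_\eta=\sqrt\eta\sum_{n\in\mathcal I}\delta_{v_n}$. By (A.4), these random Radon measures are tight for vague convergence, and
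$$\mathbb E\int_{|v|>K}(1+|v|)^{-2}\,d\mu_\eta\le C/K.\tag{B.2}$$
Consider functions $F(v,w)$ of two kinds:
$$f(H(v+w))-f(v),\quad f\in C_c(\mathbb S_J);\qquad F_e=\varphi_e(H(v+w))-\varphi_e(v)-1\{e^{\mathrm T}v>0\}\,e^{\mathrm T}w .$$
Both are bounded in modulus by $C(1+|w|)1\{|v|\le C(1+|w|)\}$. So the first two conditional absolute moments of $F(v,\zeta_{n+1,J})$ are at most $C(1+|v|)^{-2}$.

For each $v$, the map $H$ is almost surely continuous at $v+\xi$, by Assumption 2.2. Also $\zeta_{n+1}-\varepsilon_{n+1}x_{n+1}\to0$ in conditional $L^1$, uniformly over the past. Hence $\bar F(v)=\mathbb EF(v,\xi)$ is continuous, and $\mathbb E_nF(v,\zeta_{n+1,J})\to\bar F(v)$ uniformly on compact sets. It follows from (A.4) and (B.2) that
$$\sqrt\eta\sum_{n\in\mathcal I}F(v_n,\zeta_{n+1,J})-\mu_\eta(\bar F)\to0\quad\text{in probability},\tag{B.3}$$
since the martingale part of the sum has variance $O(\sqrt\eta)$.

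For the first kind of function the sum telescopes, so $\mu_\eta(P_Jf-f)\to0$. By (B.2), every limit point of $\mu_\eta$ is almost surely invariant. By Lemma 2.3, it is a random multiple of $\pi_J$.

Now take $F=F_e-q_J(e)\sum_{e'}F_{e'}$. By (2.1), $\pi_J(\bar F)=0$, so the sum in (B.3) tends to zero. Consider the event that the other limiting slots exceed $\delta$ and leave $J$ free on $[t_0,t_1]$. On this event the sum converges to the increment of
$$\varphi_e(U_a)-\int1\{u_a=e\}\,e^{\mathrm T}dD-q_J(e)L_a .$$
That increment therefore vanishes. Varying the countably many parameters proves (b). □

### B.3 Uniqueness without Drift

Let $1\le m\le r$, and let $I\subset S^c$ have $m+p-k$ elements. An *$m$-system* is a family $U=(U_1,\dots,U_m)$ of slots on the axes $I$ that satisfies (a) and (b) with $D=W$. Free axes are counted within $I$.

Such systems exist for every initial law: apply Lemma B.1 to the chain with $c_n=0$ and $m$ slots on $I$. They are preserved by Brownian scaling and by shifts at stopping times. A stopped system can be extended by attaching a system started from its final state. Finally, $\beta_a=\int u_a^{\mathrm T}dW$ is a Brownian motion of variance $\sigma^2$, so each $R_a$ is a reflected Brownian motion.

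**Lemma B.2.** For an $m$-system, the conditional law of $(U,W)$ given $\mathcal F_0$ is determined by $U(0)$.

We use the following case of Theorem 2.1 of Champagnat & Villemonais (2017). Let $Q$ be a sub-Markov kernel. Suppose there are a set $K$, functions $V\ge1$ and $0\le\psi\le1$, and constants $0<\gamma_1<\gamma_2$ such that:

1. $Q(x,\cdot)\ge c\nu_0$ for $x\in K$, where $\nu_0$ is a probability measure on $K$;
2. $\sup_KV<\infty$, $\inf_K\psi>0$, $QV\le\gamma_1V+C1_K$ and $Q\psi\ge\gamma_2\psi$;
3. $\sup_KQ^n1\le C\inf_KQ^n1$ for all $n$.

Then there are a probability measure $\nu_*$ and $\gamma<1$ such that
$$\Big\|\frac{\mu Q^n}{\mu Q^n1}-\nu_*\Big\|_{TV}\le C\gamma^n\frac{\mu(V)}{\mu(\psi)}\tag{B.4}$$
whenever $\mu(V)<\infty$ and $\mu(\psi)>0$.

*Proof of Lemma B.2.* We use induction on $m$. Let $\tau_0$ be the first time that all slots vanish.

*Step 1: uniqueness up to $\tau_0$.* Choose a largest slot $a$. Until it vanishes, its direction is fixed and its modulus is $R_a(0)+u_a^{\mathrm T}W$. The other slots form an $(m-1)$-system stopped at a stopping time of $W$. So the joint law is determined up to that time. For $m=1$ no induction hypothesis is needed.

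Now repeat with a new largest slot. By continuity, the successive times can accumulate only where $U=0$. This gives uniqueness up to $\tau_0$. It also gives the strong Markov and scaling properties of the process killed at $\tau_0$, whose semigroup we call $P_t$.

*Step 2: the rescaled killed chain, for $m\ge2$.* Let $O$ be the set of states with all slots nonzero. It is a finite union of open orthants, which we call faces. For $x\ne0$, let $Q(x,\cdot)$ be the law of $U(3)/2$ on $\{\tau_0>3\}$. It is carried by $O$, and $Q^n1(x)=P_{4^n-1}1(x)$. We check conditions 1–3 on $O$.

Within a face, $(R_a)$ is a nondegenerate Brownian motion. When killed at the boundary, it has a positive continuous transition density. It can thus reach, in any given time, states where $R_a<\delta$ and the other moduli exceed 1. From there, optional stopping in (b) shows that slot $a$ hits zero and then $\delta e$, before another slot vanishes, with probability tending to $q_J(e)>0$ as $\delta\to0$. The time needed tends to zero in probability.

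Such moves connect all faces, because $p>k$ leaves a vacant axis. So $P_t(x,\cdot)$ charges every face, for all $x\in O$ and $t>0$. Using the killed densities for a first and a last unit of time, we obtain, for each compact $K\subset O$,
$$P_3(x,\cdot)\ge c_K\mathrm{Leb}|_K,\qquad Q(x,\cdot)\ge c_K\mathrm{Leb}|_K,\qquad x\in K.\tag{B.5}$$

Fix a compact $K_0$ with positive volume in every face, and put $\gamma_2=\frac12\inf_{K_0}Q(\cdot,K_0)$. Choose $\kappa$ so large that $\gamma_1=2^{2-\kappa}<\gamma_2\wedge\frac14$. Put
$$V=1+\sum_a\big(R_a^\kappa+R_a^{-1/2}\big).$$
Since $R_a(3)$ has the law of $|\mathcal N(R_a(0),3\sigma^2)|$,
$$QV\le2^{1-\kappa}\sum_aR_a^\kappa+C\qquad\text{at every }x\ne0.\tag{B.6}$$
Hence $QV\le\gamma_1V+C1_K$ for a sufficiently large sublevel set $K\supset K_0$ of $V$. This set is compact in $O$. By (B.5), $\psi=\frac12(1_{K_0}+c1_K)$ satisfies $Q\psi\ge\gamma_2\psi$ for small $c>0$. Conditions 1 and 2 follow.

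The function $h(t,x)=P_t1(x)$ is nonincreasing in $t$, and it solves a nondegenerate heat equation in each face. For $t\ge1$ and $x,y\in K$ in the same face, the parabolic Harnack inequality gives
$$h(t,x)\le Ch(t+1,y)\le Ch(t,y).$$
To compare different faces, use $h(t,y)\ge h(t+3,y)\ge c_K\int_Kh(t,\cdot)$. This proves condition 3, and hence (B.4).

*Step 3: leaving the origin, for $m\ge2$.* Take any system with $U(0)=0$. Its *age* at time $t$ is the time since its last visit to $0$. Let $\varsigma$ be the first time at which the age is 1. We claim that $U(\varsigma)\sim\nu_*$.

In each time block of length 2, with a fixed positive conditional probability, $\beta_1$ stays above its starting value throughout the last three quarters of the block. Then $R_1>0$ there. Hence $\mathbb E\varsigma<\infty$.

Define
$$\mu_n=\mathbb E\sum_{t\le\varsigma:\ \mathrm{age}(t)=4^{-n}}\delta_{2^nU(t)} .$$
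Then $\mu_0$ is the law of $U(\varsigma)$. Step 1 and scaling give $\mu_n=\mu_{n+1}Q$.

With $h=4^{-n}$, each interval $(ih,(i+1)h]$ contains at most one time in the sum. At that time, $R_a$ is at most the oscillation of $\beta_a$ over $[(i-1)_+h,(i+1)h]$. This oscillation is independent of $\{\varsigma>(i-1)_+h\}$. Therefore
$$\mu_n\Big(1+\sum_aR_a^\kappa\Big)\le C(4^n\mathbb E\varsigma+2).$$
By (B.6), $\mu_n(V)\le C4^n$. Iterating condition 2 now gives
$$\mu_n(V)\le\gamma_1^{\,l}\mu_{n+l}(V)+C\sum_{i=1}^l\gamma_1^{i-1}\gamma_2^{-i}\mu_n(\psi).$$
Letting $l\to\infty$ yields $\mu_n(V)\le C\mu_n(\psi)$, uniformly in $n$. Since $\mu_0=\mu_nQ^n$ has mass one, (B.4) proves the claim.

*Step 4: excision.* Fix $\delta>0$ and define stopping times $\tau_0<\varsigma_1<\tau_1<\cdots$. If $m\ge2$, let $\varsigma_i$ be the first time after $\tau_{i-1}$ at which the age is $\delta$. If $m=1$, let it be the first time after $\tau_{i-1}$ at which $R_1=\delta$. Let $\tau_i$ be the next visit to $0$.

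Given $\mathcal F_{\tau_{i-1}}$, the state $U(\varsigma_i)$ has a fixed law. For $m\ge2$ this follows from Step 3 and scaling. For $m=1$, optional stopping of the martingale $\varphi_e(U_1)-q_I(e)R_1$ shows that it equals $\delta e$ with probability $q_I(e)$.

Delete the intervals $(\tau_{i-1},\varsigma_i]$, and concatenate the remaining pieces of $U$ and increments of $W$. By Step 1, the resulting law is a measurable function of $U(0)$ that is the same for all systems.

The zero set of $U$ is Lebesgue null. So the deleted time in any bounded interval tends to zero as $\delta\to0$. By Doob's inequality and the Itô isometry, the deleted part of $W$ tends to zero as well. The concatenated pair thus converges locally uniformly in probability to $(U,W)$, whose law is therefore determined. □

### B.4 Proof of Theorem 2.5

If $r=0$, the limit equation is linear, and the result follows from Lemmas A.1 and B.1. Let $s<k<p$.

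First use the bounded drift $-\Sigma b(Z)$. Change measure on $[0,T]$ by the stochastic exponential of $\sigma^{-2}\int b(Z)^{\mathrm T}dW$. Then $D$ becomes a Brownian motion, and $U$ becomes an $r$-system driven by $D$. The inverse density is a functional of $(Z_S(0),U,D)$. So Lemma B.2 determines the original law. Permuting the initial slots does not change the law of their sum. By Lemmas A.1 and B.1, the chain (A.1) converges to this unique process.

The same argument applies to solutions stopped on leaving the ball of radius $M$. These stopped laws are therefore unique, and consistent as $M$ increases. The Gronwall bound of Lemma A.1(iii) excludes explosion, which proves (i). That lemma also transfers the convergence to the iterates of (1.3), which proves (ii). □

### B.5 Proof of Corollary 2.6

Without drift, all slots are almost surely nonzero at each fixed $t>0$. The connectivity argument in Step 2 then gives every face positive probability. For $r=1$, apply it without killing. Both properties persist under the localized change of measure. A Gaussian law carried by a finite union of subspaces is carried by one of them. This proves (i).

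From time 1 until a slot vanishes, $Z$ is a nondegenerate O-U process on a set $A$ of size $k$. So exactly one slot $a$ vanishes at an almost surely finite first time $\tau>1$, and $L_a$ increases immediately afterwards. Take a direction $e$ outside $A$. If $Z$ stayed on $A$, then (b) would give $q_J(e)\,dL_a=0$, a contradiction.

Staying on one set of size $k$ up to time $T$ is a closed event. The upper limit of the probability in (ii) is thus at most $\mathbb P(\tau\ge T)$. Let $T\to\infty$. □

## C Deferred Proofs in §3

### C.1 Proof of Theorem 3.2

We first show that, after nearing zero, a slot is unlikely to grow on any small set of labels chosen in advance.

**Lemma C.1.** Suppose that Assumptions 2.1 and 3.1 hold. Let $n_0\le n_1\le T/\eta$, and let $\mathcal B$ be an $\mathcal F_{n_0}$-measurable set of labels of bounded size. For the chain (A.1) and every $\delta>0$,
$$\lim_{\delta'\to0}\limsup_{\eta\to0}\ \mathbb P\Big(\min_{n_0\le n\le n_1}R_a(n)\le\delta',\ R_a(n_1)\ge\delta,\ j_a(n_1)\in\mathcal B\Big)=0 .$$

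*Proof.* Let $f(y)=1-e^{-\lambda y}$ for $y\ge0$, extended to $\mathbb R$ with three bounded derivatives. Write $d_n=\beta_a(n)-\beta_a(n-1)$. By (A.2), a large fixed $\lambda$ gives
$$\mathbb E_{n-1}f\big(R_a(n-1)+d_n\big)-f\big(R_a(n-1)\big)\le C\eta^{3/2}.$$
For $n\ge n_0$, put $I_n=1\{j_a(n)\in\mathcal B\}$ and $\Psi_n=I_nf(R_a(n))$. For $n>n_0$, put
$$v_n=R_a(n-1)/\sqrt\eta,\qquad Y_n=\sum_{j\in\mathcal B\cup\{j_a(n-1)\}}|\zeta_{n,j}| .$$
Call a switch *relevant* if $I_{n-1}\vee I_n=1$, and an *arrival* if $I_n=1$. By (A.3),
$$\Psi_n-\Psi_{n-1}\le I_{n-1}\big[f(R_a(n-1)+d_n)-f(R_a(n-1))\big]+E_n,$$
where $E_n=C\sqrt\eta\,Y_n1\{v_n\le2Y_n,\ n\text{ is relevant}\}$.

Consider an arrival with new label $j$. Every index $i$ outside $S$ and the old and new labels satisfies
$$\sqrt\eta\,|\zeta_{n,i}|\le R_a(n)\le\sqrt\eta\,|\zeta_{n,j}|,$$
and $\zeta_{n,j}\ne0$. Thus at most $2k$ indices have $|x_{n,i}|>|x_{n,j}|$. An arrival also requires $v_n\le2Y_n$. By the Cauchy–Schwarz inequality, its conditional probability is at most $C\sqrt\omega\,(1+v_n)^{-2}$. By (A.4), the expected number of arrivals is at most $C\sqrt{\omega/\eta}$.

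The number of relevant switches is at most twice the number of arrivals, plus one. Also
$$\mathbb E_{n-1}\big[Y_n;\ Y_n\ge K\vee(v_n/2)\big]\le C(K\vee v_n)^{-3}.$$
Splitting at $Y_n=K\ge1$ and using (A.4), we get
$$\mathbb E\sum_nE_n\le CK(\sqrt\omega+\sqrt\eta)+CK^{-2}.$$
Hence $\mathbb E\sum_nE_n\to0$. Now sum the increments of $\Psi$ from the first $n\ge n_0$ with $R_a(n)\le\delta'$. Markov's inequality bounds the probability in the lemma by $(f(\delta')+o(1))/f(\delta)$. □

*Proof of Theorem 3.2.* By Lemma A.1(iii), it suffices to treat (A.1), with the drift in (3.1) replaced by $-\Gamma(t)b(X)$. By conditioning on the initial signs and changing the signs of predictors, we may assume that $X_a(0)>0$ for all $a$.

Let $V_n=(Z_{n,S},R_1(n),\dots,R_r(n))$. Let $G_n$ be the Gram matrix, under $\Sigma$, of the vectors $(e_i)_{i\in S}$ and $(u_a(n))_a$. By (A.2), the increments of $V-(0,L)$ have conditional mean $-\eta Gb(V)+O(\eta^{3/2})$ and conditional covariance $\eta\sigma^2G+O(\eta^2)$.

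Pass to a convergent subsequence, realized almost surely. In the limit, let $\tau_a$ be the first zero of $R_a$, and define $\Gamma(t)$ from these times. Let $\tau_*$ be the first time that two slots vanish together. We claim that, for almost every $t$,
$$G_{\lfloor t/\eta\rfloor}\to\Gamma(t)\quad\text{in probability on }\{t<\tau_*\}.\tag{C.1}$$

Consider two slots $a,a'$. Before $\tau_a\wedge\tau_{a'}$ their directions do not change, so their entry converges to $\Gamma_{aa'}$.

Suppose instead that $\tau_a\wedge\tau_{a'}<t<\tau_*$ and that both slots are nonzero at $t$. At the last zero of $R_aR_{a'}$ before $t$, only one of them vanishes, say $R_a$. So for some rational $t_0$, the process $R_a$ has a zero in $(t_0,t)$, while $R_{a'}>0$ on $[t_0,t]$. On this event the label of $a'$ is constant over that interval for small $\eta$.

For each such $t_0$ and each $\epsilon>0$, apply Lemma C.1 with $n_0=\lfloor t_0/\eta\rfloor$ and
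$$\mathcal B=\{j:|\Sigma_{j,\,j_{a'}(n_0)}|>\epsilon\}.$$
By Assumption 3.1(iii), this set has at most $C\epsilon^{-2}$ elements. Hence the entry tends to zero in probability on each of these countably many events. The same argument applies when $a'$ is replaced by an index in $S$. This proves (C.1).

By bounded convergence, up to time $\tau_*$ the limit solves
$$dV=-\Gamma(t)b(V)\,dt+\sigma\Gamma(t)^{1/2}dB+(0,dL),$$
with normal reflection of the last $r$ coordinates. Between successive times $\tau_a$, this equation has Lipschitz drift and constant diffusion matrix. Since the Skorokhod map is Lipschitz, its solution is unique.

By Tanaka's formula, $(X_S,(|X_a|)_a)$ is a solution, because $X_a$ is decoupled from the other coordinates after $\tau_a$. Two coordinates $X_a$ never vanish together, since a nondegenerate planar Brownian motion with bounded drift does not hit a point. Hence $\tau_*=\infty$, and (3.2) follows. □

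### C.2 Proof of Proposition 3.3

Assumption 3.1(iii) holds because $(\Sigma^2)_{ii}\le\|\Sigma\|_{\rm op}$.

Let $y_p=c\sqrt{\log p}$, with $c$ so small that $\mathbb P(|x_j|>y_p)\ge p^{-1/10}$ for large $p$. The number of coordinates with modulus above $y_p$ has mean at least $p^{9/10}$. By the Gaussian maximal correlation inequality, its variance is at most $\sum_{i,j}|\Sigma_{ij}|\le Cp^{3/2}$. Thus
$$\mathbb P\big(\#\{j:|x_j|>y_p\}>2k\big)\to1.\tag{C.2}$$
Consequently $\omega\le\mathbb P(|x_1|>y_p)+o(1)\to0$.

*Sufficiency.* Condition (3.3) gives $\sqrt{\eta\log p}\,\max_{n\le1/\eta}(1+|\varepsilon_n|)\to0$ in probability. A union bound shows that $(|x|-\sqrt{2\log2p})_+$ has a bounded fourth moment. Its contribution to the maximum in Assumption 3.1(i) therefore vanishes too. So Theorem 3.2 applies.

*Necessity.* Suppose that (3.3) fails for some $\delta$. Choose $c_0>0$ with $\mathbb P(|\varepsilon|>c_0)>0$, and put $h=c_0\vee\sqrt{\delta/(\eta\log p)}$. Along a subsequence, $\mathbb P(|\varepsilon|>h)\ge c\eta$.

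Let $Z_n$ now denote the rescaled iterates of (1.3). If $\|Z_{n-1}\|\le M$, then with conditional probability at least $c\eta/2$ the following all occur:

- $|\varepsilon_n|>h$;
- $\sqrt\eta\,|x_n^{\mathrm T}Z_{n-1}|\le c_0/2$;
- $x_n$ satisfies the event in (C.2).

In that case, a coordinate of rescaled size at least $\sqrt\eta\,hy_p/2\ge2c_1$ is discarded, where $c_1>0$ is a constant. All retained coordinates are at least this large, so $\rho_r(Z_n)\ge2c_1$.

Suppose that (3.2) holds. Then for large $M$, with probability bounded below, at least $c/\eta$ of the first $1/\eta$ steps start with $\|Z\|\le M$ and $\rho_r(Z)<c_1$. Let $n_*$ be the first step at which $\rho_r(Z)$ jumps by at least $c_1$. Then
$$\mathbb P(n_*\le1/\eta)\ge\tfrac12c\eta\;\mathbb E\,\#\big\{n\le n_*\wedge\eta^{-1}:\ \|Z_{n-1}\|\le M,\ \rho_r(Z_{n-1})<c_1\big\}.$$
The limit is continuous, so the left side tends to zero. But then the right side is bounded below, a contradiction. □

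## D Deferred Proofs in §4

### D.1 Proof of Proposition 4.1

Here $Z_n$ denotes the rescaled iterates of (1.3). Choose a deterministic $\Lambda$ such that
$$\|Z_0\|^2+\eta N=o_{\mathbb P}(\Lambda),\qquad\eta\Lambda=o(\theta_{\min}^2\wedge N^{-1/2}).$$
Let $\Phi(z)=\sum_j(|z_j|-1)_+^2$. Let $\mathcal G_n$ be the event that, for all $l\le n$,
$$\Phi(Z_{l-1})\le\Lambda,\qquad\sqrt\eta\,|x_l^{\mathrm T}Z_{l-1}|\le1,\qquad\sqrt\eta\,(1+|\varepsilon_l|)\,|x_l|\le1 .$$
For large $N$, on $\mathcal G_n$ the set $S$ is retained and newcomers contribute nothing to $\Phi$.

Let $A\supset S$ be a set of size $k$ that supports $Z_{n-1}$. Let $d$ be the rescaled gradient step, and put $w=\frac12\nabla\Phi(Z_{n-1})$. On $\mathcal G_n$,
$$\Phi(Z_n)\le\Phi(Z_{n-1}+d_A)\le\Phi(Z_{n-1})+2w^{\mathrm T}d+\|d_A\|^2 .$$
Since $\|w\|^2=\Phi(Z_{n-1})$ and $|Z_{n-1}-w|\le1$,
$$2\,\mathbb E_{n-1}w^{\mathrm T}d=-2\eta\,w^{\mathrm T}\Sigma Z_{n-1}\le-\alpha\eta\,\Phi(Z_{n-1})+\eta k^2 .$$
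Also $\mathbb E_{n-1}\|d_A\|^2\le C\eta+C\eta^2\Phi(Z_{n-1})$. So $\Phi_n=\Phi(Z_n)1_{\mathcal G_n}$ satisfies
$$\mathbb E_{n-1}\Phi_n\le(1-\alpha\eta/2)\,\Phi_{n-1}+C\eta.\tag{D.1}$$

The maximal inequality for the supermartingale $\Phi_n+C\eta(N-n)$ gives $\mathbb P(\max_n\Phi_n>\Lambda)\to0$. The second requirement in $\mathcal G_N$ is the first to fail with probability at most $CN\eta^2\Lambda^2\to0$. The third holds with probability tending to one by assumption. Hence $\mathbb P(\mathcal G_N)\to1$.

Fix $T$. For $n\ge N-(T+1)/\eta$, (D.1) gives
$$\mathbb E[\Phi_n\mid\mathcal F_0]\le C+e^{\alpha(T+1)/2}N^{-1/2}\|Z_0\|^2=C+o_{\mathbb P}(1),$$
where $C$ does not depend on $T$.

Fix $\epsilon>0$, and apply Lemma A.1(ii) and (iii) on the window $[N-(T+1)/\eta,\ N-T/\eta]$. We obtain constants $M,y>0$, independent of $T$, and a deterministic time $n_0$ in the window, such that
$$\|Z_{n_0}\|\le M\quad\text{and}\quad\min_aR_a(n_0)\ge y$$
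with probability at least $1-\epsilon-o(1)$.

Such states, together with their active covariance matrices, range over a compact set of initial data for Theorem 3.2. By a subsequence argument, that theorem applies uniformly to them. So the conditional law of $\|Z_N\|^2$ approaches that of $\|X(t)\|^2$, where $t=\eta(N-n_0)\in[T,T+1]$.

It remains to let $T\to\infty$. Since $\Gamma(t)\succeq\alpha I$, Itô's formula bounds $\mathbb E\|X(t)\|^2$ uniformly in $t$. From a bounded set, each $X_a$ hits zero within unit time with probability bounded below. Hence $\max_a\tau_a$ is tight, uniformly over the compact set. After that time, $X$ is an O-U process with contraction rate at least $\alpha$ and stationary law $\mathcal N(0,\sigma^2I_k/2)$.

Letting $T\to\infty$ and then $\epsilon\to0$ gives $2\|Z_N\|^2/\sigma^2\Rightarrow\chi^2_k$. □

### D.2 Proof of Corollary 4.2

After the finite time $\max_a\tau_a$, the block $X_S$ is an O-U process with drift matrix $\Gamma_{SS}$ and noise covariance $\sigma^2\Gamma_{SS}$. Integrating its equation, as in Proposition 3.1 of Fan et al. (2018), gives
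$$T^{-1/2}\int_0^TX_S\,dt\Rightarrow\mathcal N\big(0,\sigma^2(\Gamma_{SS})^{-1}\big).$$
By Theorem 3.2, we can choose $T_\eta\to\infty$ and couplings under which $\sup_{t\le T_\eta+1}\|Z_S^\eta-X_S\|\le1/T_\eta$ with probability tending to one. With $T=\eta N$,
$$\sqrt N\,(\bar\theta^{(N)}-\theta_*)_S=T^{-1/2}\int_\eta^{T+\eta}Z^\eta_S\,dt,$$
and the claim follows. □

## E Further Remarks and Directions

**Rates** The theorems above are limit theorems, and we give no rate of convergence. In particular, the horizon $T_\eta$ in Corollary 4.2 is not explicit.

**Growing sparsity** The ambient dimension may grow, but $k$ is fixed throughout. The case $k\to\infty$ remains open.

**Cold starts** We extend the diffusion part of Theorem 2.4 of Fan et al. (2018). We do not treat its deterministic part under truncation, nor starts whose support misses part of $S$.
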